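# The Geometric Representation of Standardized Gaussian Data Holds in Every Symmetric Norm, with a Phase Transition in Its Accuracy

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ahn et al. (2007) showed that high dimension, low sample size data form an approximately regular Euclidean simplex when $d\epsilon\to\infty$, where $d$ is the dimension and $\epsilon$ is the sphericity. For Gaussian data with unit variances and a fixed sample size, we show that this condition is necessary and sufficient for regularity in all norms that ignore the order and the signs of the variables. We then find the best accuracy that sphericity can guarantee. Let $\epsilon=d^{-\beta+o(1)}$. If $\beta<1/3$, the squared coefficient of variation of an edge, in the worst such norm, has order $(\log d)^{-2}$, as it has for independent variables. If $1/3<\beta<1$, it can have order $(\log d)^{-1}$, and we determine the exact worst-case constant and construct a population that attains it. In terms of a largest eigenvalue $d^{\alpha}$, the transition occurs at $\alpha=1/2$.

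*Some key words:* Distance concentration; Gaussian maximum; High dimension, low sample size; Sphericity; Superconcentration; Symmetric norm.

## 1. INTRODUCTION

Hall et al. (2005) found that a small sample of high-dimensional vectors has nearly equal pairwise distances, provided that the variables form a mixing sequence. Ahn et al. (2007) pointed out that the order of the variables is often arbitrary. They replaced mixing by the condition $d\epsilon\to\infty$, where $\epsilon=\mathrm{tr}^2(\Sigma)/\{d\,\mathrm{tr}(\Sigma^2)\}$ is the sphericity of the covariance matrix $\Sigma$. Jung & Marron (2009) relaxed the distributional assumptions.

These results concern Euclidean distance. Many other distances ignore the order of the variables, such as the $\ell_p$ distances and the sum of the $k$ largest absolute differences. Some are governed by a few extreme variables, whereas sphericity averages over all of them. We ask whether sphericity controls all such distances, and how accurately.

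Part of the answer is known. Biau & Mason (2015) treat $\ell_p$ distances for independent variables. Azriel & Schwartzman (2015) and Delattre & Roquain (2016) study the empirical distribution of correlated Gaussian variables, which governs $\ell_p$ for fixed $p$ but not the extremes. For independent Gaussian variables, the squared coefficient of variation of every symmetric norm is $O\{(\log d)^{-2}\}$; see Tikhomirov (2018) and Paouris & Valettas (2018). The usual Gaussian concentration inequality gives only $O\{(\log d)^{-1}\}$, and the gain is called superconcentration.

For correlated variables, the closest results concern the maximum. Chatterjee (2014) and Tanguy (2015) obtain superconcentration from decay or covering conditions on the correlations. Chatterjee (2014) also obtains it when the mean of the maximum is asymptotic to $(2\log d)^{1/2}$; see also Ding et al. (2015). Our results need no stationarity, covering or extremality assumption. They depend only on the eigenvalues of the correlation matrix and apply to every symmetric norm.

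Sections 2 and 3 establish the representation. Section 4 bounds its error, and §5 shows that the bound cannot be improved. The use of hypercontractivity to bound variances comes from Talagrand (1994) and Chatterjee (2014). We give a vector-valued form of that argument which is controlled by the largest eigenvalue. We combine it with an entropy inequality, derived from de Bruijn's identity, which yields the exact constant.

## 2. PROPERTIES OF THE ORDERED COORDINATES

Throughout, $x\sim\mathcal N_d(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$ has unit diagonal and may be singular. Write $x_i=\langle u_i,g\rangle$, where $g$ is a standard Gaussian vector and the $u_i$ are unit vectors. Euclidean length is denoted by $|\cdot|$. The largest eigenvalue $\lambda$ of $\Sigma$ is also that of $\sum u_iu_i^{\mathrm T}$. Put $r=d\epsilon=d^2/\mathrm{tr}(\Sigma^2)$ and $L=\log r$. The condition of Ahn et al. (2007) is

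$$r\to\infty. \tag{1}$$

Since $\max(d,\lambda^2)\le\mathrm{tr}(\Sigma^2)\le d\lambda$,

$$r\le d,\qquad d/r\le\lambda\le dr^{-1/2}. \tag{2}$$

A norm $N$ on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $x_1^*\ge\dots\ge x_d^*$ be the ordered absolute values of the coordinates, and define

$$f_k(x)=k^{-1}(x_1^*+\dots+x_k^*),\qquad \mu_k=Ef_k(x),\qquad s_k=\min(r,d/k).$$

Both $f_k$ and $\mu_k$ are nonincreasing in $k$, and $\mu_d=(2/\pi)^{1/2}$.

By duality and rearrangement, $N(x)$ is the maximum of $\sum y_i^*x_i^*$ over $y$ in the dual unit ball. Summation by parts, with $a_k=k(y_k^*-y_{k+1}^*)$ and $y^*_{d+1}=0$, gives a compact set $\mathcal A\subset[0,\infty)^d$ such that

$$N(x)=\max_{a\in\mathcal A}\sum_k a_kf_k(x),\qquad \sum_k a_k\mu_k\le EN(x)\quad(a\in\mathcal A). \tag{3}$$

We use the Gaussian concentration inequality in the following form: an $\ell$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2\ell^2)\}$.

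**LEMMA 1.** *There is a function $h\ge0$, not depending on $d$ or $\Sigma$, with $h(s)\sim(2\log s)^{1/2}$ as $s\to\infty$, such that*

$$\mathrm{pr}\{x_k^*<h(s)-t\}\le2e^{-t^2/2}\qquad(1\le s\le r,\ \ k\le d/s,\ \ t>0).$$

*Proof.* Let $\eta=1/\log(3s)$ and $p=\lfloor\eta^2s/4\rfloor$. If $p=0$, take $h(s)=0$. Otherwise let $h(s)$ be $(1-\eta)^{1/2}$ times the expected maximum of $p$ independent standard normal variables.

At most $d^2/(\eta^2r)$ ordered pairs, including diagonal pairs, have $|\sigma_{ij}|>\eta$. By Turán's theorem, every set of at least $d/2$ indices therefore contains at least $\eta^2r/4\ge p$ indices whose pairwise correlations are at most $\eta$. As $2kp\le d/2$, we can successively extract $2k$ disjoint such sets of size $p$.

By the Sudakov–Fernique inequality, the maximum over each set has mean at least $h(s)$. It is thus below $h(s)-t$ with probability at most $e^{-t^2/2}$. If $x_k^*<h(s)-t$, this happens for more than $k$ of the sets, and Markov's inequality completes the proof. $\square$

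We record two consequences. First, integration of the tail bound gives, for an absolute constant $c>0$,

$$\mu_k\ge\max\{h(s_k)-3,\ (2/\pi)^{1/2}\}\ge c\{\log(2s_k)\}^{1/2}. \tag{4}$$

Secondly, for each $\gamma>0$ there is $c_\gamma>0$ such that, for large $r$, the event

$$\mathcal G=\{(x_k^*)^2\ge2\log s_k-2\gamma L\ \text{ for all }k\} \tag{5}$$

has probability at least $1-r^{-c_\gamma}$. To see this, apply Lemma 1 with $t=\gamma L^{1/2}/3$ to the $O(L)$ values $s=2^j\le r$ and the indices $\lfloor d/2^j\rfloor$. Given any $k$, choose $j$ with $2^j\le s_k<2^{j+1}$. Outside the exceptional events, and for large $r$,

$$x_k^*\ge h(2^j)-t\ge(2\log s_k)^{1/2}-2t .$$

Since $x_k^*\ge0$, it follows that $(x_k^*)^2\ge2\log s_k-4t(2L)^{1/2}$, which implies (5).

## 3. GEOMETRIC REPRESENTATION IN SYMMETRIC NORMS

Let $X_1,\dots,X_n$, $n\ge3$, be independent copies of $x$. We measure the irregularity of the simplex by

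$$D_n=\sup_N\frac{\max_{j\ne l}N(X_j-X_l)}{\min_{j\ne l}N(X_j-X_l)},$$

where the supremum is over all symmetric norms. In particular, the norm may be chosen after seeing the data.

**THEOREM 1.** *For Gaussian data with unit variances and fixed $n\ge3$, $D_n\to1$ in probability if and only if (1) holds. Under (1), the convergence persists for growing $n$ with $\log n=o(\log r)$.*

*Proof.* As a function of $g$, $f_k$ has Lipschitz constant $\ell_k$ with $\ell_k^2\le\min(1,\lambda/k)$. If $d/k\ge r^{1/4}$, then $\mu_k^2\ge cL$ by (4). Otherwise $\ell_k^2\le r^{-1/4}$ by (2). In both cases $\mu_k^2/\ell_k^2\ge\max(cL,\mu_k^2)$, where the absolute constant $c>0$ may change from line to line. Hence

$$\mathrm{pr}(|f_k/\mu_k-1|>t)\le2r^{-ct^2}\exp(-t^2\mu_k^2/4).$$

Fix $t\in(0,1/3)$ and divide the indices into runs on which $(1+t)^j\le\mu_k/\mu_d<(1+t)^{j+1}$. If the relative error is at most $t$ at both ends of a run, monotonicity makes it at most $3t$ throughout the run. Summing over the runs gives

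$$\mathrm{pr}\big(\max_k|f_k/\mu_k-1|>3t\big)\le C_tr^{-ct^2}.$$

Apply this to each $(X_j-X_l)/\sqrt2$. By (3), $D_n\le(1+3t)/(1-3t)$ with probability at least $1-C_tn^2r^{-ct^2}$. This proves sufficiency.

Now suppose that $r$ is bounded along a subsequence, and let

$$Y=|X_1-X_2|^2-|X_1-X_3|^2=\langle X_3-X_2,\ 2X_1-X_2-X_3\rangle .$$

The two vectors on the right are independent, so $EY^2=12d^2/r$ and $EY^4\le9(EY^2)^2$. By the Paley–Zygmund inequality, $|Y|/d$ exceeds a positive constant with probability bounded away from zero. Both squared lengths are $O_p(d)$, so regularity fails in the Euclidean norm. $\square$

The restriction on $n$ cannot be relaxed. Take $r$ independent groups of $d/r$ identical variables, and use the maximum norm. A given edge has length asymptotic to $2(\log r)^{1/2}$, whereas the longest of $\lfloor n/2\rfloor$ disjoint edges has length asymptotic to $2\{\log(nr)\}^{1/2}$.

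## 4. THE ACCURACY OF THE REPRESENTATION

### 4.1. *The problem setting*

Each edge is distributed as $\sqrt2\,x$. Its largest squared coefficient of variation over symmetric norms is therefore

$$v(\Sigma)=\sup_N\frac{\mathrm{var}\,N(x)}{\{EN(x)\}^2}.$$

The function

$$\Psi(q)=\int_0^1\frac{dt}{1-qt}=-\frac{\log(1-q)}{q}$$

increases from $1$ to $\infty$ on $[0,1]$. For $\kappa\in[1,\infty]$, let $q_\kappa$ be the solution of $\Psi(q)=\kappa$, so that $q_1=0$ and $q_\infty=1$.

**THEOREM 2.** *Consider Gaussian data with unit variances. Suppose that (1) holds and that $\log\lambda/\log r\to\kappa\in[0,\infty]$.*

*(a) If $\kappa<1$, then $v(\Sigma)\asymp(\log d)^{-2}$.*

*(b) If $\kappa\ge1$, then $\limsup\,v(\Sigma)\log r\le q_\kappa/4$.*

The proof occupies the rest of this section. For a square integrable vector-valued function $F$ of $g$, let $F_j$ be its Hermite component of degree $j$, and put

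$$R_F(t)=\sum_{j\ge0}t^jE|F_j|^2,\qquad V(F)=\int_0^1R_F(t)\,dt=\sum_{j\ge0}\frac{E|F_j|^2}{j+1}.$$

Then $V^{1/2}$ is a norm and $V(F)\le E|F|^2$. If $F$ is odd, then $F_0=0$ and $V(F)\le E|F|^2/2$. For a Lipschitz function $\phi$ of $g$, the Hermite expansion gives the standard identity

$$\mathrm{var}\,\phi=V(\nabla\phi). \tag{6}$$

All gradients are taken with respect to $g$.

### 4.2. *Reduction to the large coordinates*

Only coordinates of size at least about $(2\log r)^{1/2}$ contribute appreciably to the gradient of a symmetric norm.

**LEMMA 2.** *Fix $\gamma\in(0,1/3)$ and put $\tau^2=2(1-3\gamma)L$. There is $c>0$, depending only on $\gamma$, such that for large $r$ and every symmetric norm with $EN(x)=1$,*

$$\nabla N=\tau^{-1}F+H,\qquad F=\sum_iw_iu_i,\qquad E|H|^2\le r^{-c}.$$

*Here the $w_i$ are odd functions of $g$ satisfying $\sum|w_i|\le1$ and $w_ix_i\ge\tau|w_i|$.*

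*Proof.* Let $\pi_i$ be the rank of $|x_i|$ in decreasing order, with ties broken by index. Choose a maximizer $a$ in (3) as a measurable function of $x^*$. Put

$$G_k=k^{-1}\sum_{i:\pi_i\le k}\mathrm{sgn}(x_i)u_i.$$

The vector $\sum a_kG_k$ is a subgradient of $N$ at $g$, so it equals $\nabla N$ almost surely. By (3), $\sum a_k\le1/\mu_d<2$.

Let $k_0=dr^{2\gamma-1}$ and $F=\tau1_{\mathcal G}\sum_{k\le k_0}a_kG_k$. Its coefficients $w_i$ are odd. For $k\le k_0$ we have $s_k\ge r^{1-2\gamma}$. Thus $x_k^*\ge\tau$ on $\mathcal G$, which gives $w_ix_i\ge\tau|w_i|$. Also $\mu_k\ge\tau$ for large $r$ by (4), so (3) gives $\sum|w_i|\le1$.

The remainder is $H=1_{\mathcal G^c}\nabla N+H_1$, where

$$H_1=1_{\mathcal G}\sum_{k>k_0}a_kG_k=\sum_i z_iu_i.$$

The first term has mean square at most $4\,\mathrm{pr}(\mathcal G^c)$. For the second, $\sum|z_i|\le2$ and, by (5),

$$|z_i|\le\frac{2\cdot1_{\mathcal G}}{\max(\pi_i,k_0)}\le\frac2d\min\big(r^\gamma e^{x_i^2/2},\ r^{1-2\gamma}\big).$$

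Since $\mathrm{pr}(r^\gamma e^{x_i^2/2}>y)\le r^\gamma/y$, integration gives $Ez_i^2\le8r^{1-\gamma}/d^2$. By the Cauchy–Schwarz inequality,

$$E|H_1|^4=E\Big(\sum_{i,j}z_iz_j\sigma_{ij}\Big)^2\le4\sum_{i,j}\sigma_{ij}^2E|z_iz_j|\le32r^{-\gamma}.$$

This proves the bound on $E|H|^2$. $\square$

### 4.3. *Variables with small influence*

We call $E|w_i|$ the influence of variable $i$. Variables whose influence is well below $1/\lambda$ contribute little variance, whatever the pattern of their correlations.

**LEMMA 3.** *Let $F=\sum w_iu_i$, where $\sum|w_i|\le1$ and $\lambda\max_iE|w_i|\le d^{-\eta}$ for some $\eta\in(0,1]$. Then $V(F)\le C_\eta/\log d$.*

*Proof.* For every unit vector $y$,

$$E\langle F,y\rangle^2\le\sum_iE|w_i|\,\langle u_i,y\rangle^2\le d^{-\eta}.$$

Let $F_{\le K}=\sum_{j\le K}F_j$. Each $\langle F_{\le K},u_i\rangle$ is an orthogonal projection of $\langle F,u_i\rangle$, so its $L^2$ norm is at most $d^{-\eta/2}$.

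By hypercontractivity, the $L^p$ norm of a Gaussian polynomial of degree at most $K$ is at most $(p-1)^{K/2}$ times its $L^2$ norm, for $p\ge2$ (Janson, 1997, Ch. 5). Bounding a maximum by an $\ell_p$ sum, we obtain

$$E|F_{\le K}|^2=E\langle F,F_{\le K}\rangle\le E\max_i|\langle u_i,F_{\le K}\rangle|\le d^{1/p}p^{K/2}d^{-\eta/2}.$$

Take $p=8/\eta$ and $K=\lfloor\eta\log d/(4\log p)\rfloor$. Since $|F|\le1$, we have $V(F)\le d^{-\eta/4}+1/(K+2)$. $\square$

*Proof of Theorem 2(a).* Whenever $\kappa<\infty$, (2) gives $L\asymp\log d$. Choose $\gamma$ with $\kappa<1-3\gamma$ and apply Lemma 2. Then

$$E|w_i|\le\mathrm{pr}(|x_i|\ge\tau)\le r^{3\gamma-1},$$

so Lemma 3 applies with a fixed $\eta>0$. By (6), uniformly over symmetric norms with $EN(x)=1$,

$$\mathrm{var}\,N(x)\le2\tau^{-2}V(F)+2E|H|^2=O\{(\log d)^{-2}\}.$$

For the lower bound, let $M=\max_i|x_i|$. For any centred Gaussian vector with unit variances, Chernozhukov et al. (2014, Corollary 2.1) show that $\mathrm{pr}(|M-y|\le t)\le4t(EM+1)$ for all $y$ and all $t>0$. Taking $y=EM$ and $t=\{8(EM+1)\}^{-1}$ gives $\mathrm{var}\,M\ge t^2/2$. Since $(EM)^2\le2\log(2d)$, it follows that $v(\Sigma)\ge c(\log d)^{-2}$. $\square$

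This lower bound holds for every correlation matrix, so no population improves on the rate in (a).

### 4.4. *Variables with large influence*

There are few variables with large influence, so the choice among them has limited entropy. The next lemma turns this into a bound on $R_F$.

**LEMMA 4.** *Let $F=\sum_{i\in S}w_iu_i$, where $S$ has at most $m$ elements, the $w_i$ are odd and $\sum_S|w_i|\le1$. Suppose that $\theta=E\sum_S|w_i|>0$ and that $E\sum_Sw_ix_i\ge\theta\tau$ for some $\tau>0$. Then*

$$\int_0^1\frac{\{\tau-(1-t)^{-1/2}\}_+^2}{1-R_F(t)}\,dt\le2\log(2m/\theta). \tag{7}$$

*If $\sum_S|w_i|=1$ almost surely, the term $(1-t)^{-1/2}$ may be omitted.*

*Proof.* Use signed indices $\iota=(i,\pm)$, with $u_\iota=\pm u_i$ and $p_\iota=(\pm w_i)_+$, discarding those for which $Ep_\iota=0$. For $0<t<1$ and an independent copy $g'$ of $g$, define

$$P_\iota(g)=E_{g'}\,p_\iota\{t^{1/2}g+(1-t)^{1/2}g'\},$$

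$$\Theta=\sum_\iota P_\iota,\qquad \bar F=\sum_\iota P_\iota u_\iota,\qquad J(t)=\sum_\iota E\frac{|\nabla P_\iota|^2}{P_\iota}.$$

Then $|\bar F|\le\Theta\le1$, $E\Theta=\theta$ and $E|\bar F|^2=R_F(t)\le t$.

De Bruijn's identity states that entropy equals the time integral of Fisher information along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Ch. 5). Time is here $-\tfrac12\log t$, so

$$\int_0^1\frac{J(t)}{2t}\,dt=\sum_\iota\{E(p_\iota\log p_\iota)-Ep_\iota\log Ep_\iota\}\le\theta\log(2m/\theta). \tag{8}$$

The inequality uses $p_\iota\le1$ and Jensen's inequality.

We now bound $J(t)$ from below. Gaussian integration by parts gives $E\nabla P_\iota=t^{1/2}E(gp_\iota)$, and hence

$$\sum_\iota E\langle u_\iota,\nabla P_\iota\rangle=t^{1/2}E\sum_Sw_ix_i\ge t^{1/2}\theta\tau.$$

Integration by parts in $g'$ gives $|\nabla\Theta|\le\{t/(1-t)\}^{1/2}$. Since $E|\bar F|\le\theta$,

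$$\sum_\iota E\langle u_\iota-\bar F,\nabla P_\iota\rangle\ge t^{1/2}\theta\{\tau-(1-t)^{-1/2}\}. \tag{9}$$

On the other hand,

$$E\sum_\iota P_\iota|u_\iota-\bar F|^2=E\{\Theta-(2-\Theta)|\bar F|^2\}\le\theta-R_F(t)\le\theta\{1-R_F(t)\}.$$

The Cauchy–Schwarz inequality applied to (9) therefore yields

$$J(t)\ge\frac{t\theta\{\tau-(1-t)^{-1/2}\}_+^2}{1-R_F(t)}.$$

Substitution in (8) proves (7). If $\sum_S|w_i|=1$, then $\nabla\Theta=0$ and the subtracted term in (9) is absent. $\square$

We also need an elementary comparison. If $R$ is convex on $[0,1)$ and $0\le R(t)\le t$, then

$$\int_0^1\frac{dt}{1-R(t)}\ge\Psi(q),\qquad q=2\int_0^1R(t)\,dt. \tag{10}$$

Indeed, $R(t)/t$ is nondecreasing and $R(t)-qt$ integrates to zero. Thus $R(t)-qt$ is nonpositive before some $t_0<1$ and nonnegative after it. By convexity of $y\mapsto1/(1-y)$,

$$\frac1{1-R(t)}-\frac1{1-qt}\ge\frac{R(t)-qt}{(1-qt)^2}\ge\frac{R(t)-qt}{(1-qt_0)^2},$$

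and integration gives (10).

*Proof of Theorem 2(b).* Take any sequence of symmetric norms with $EN(x)=1$. Fix $\gamma\in(0,1/3)$ and apply Lemma 2. By (6),

$$L\,\mathrm{var}\,N(x)=\frac{V(F)}{2(1-3\gamma)}+o(1). \tag{11}$$

Since $F$ is odd and $|F|\le1$, we have $V(F)\le1/2$. Letting $\gamma\to0$ settles the case $\kappa=\infty$.

Suppose that $\kappa<\infty$. Put $m=\lambda r^\gamma$ and $S=\{i:E|w_i|>1/m\}$, so that $S$ has at most $m$ elements. Let $F_S=\sum_Sw_iu_i$. Lemma 3 applies to $F-F_S$, and therefore $V(F)=V(F_S)+o(1)$.

Consider a subsequence on which $V(F_S)\to V_0>0$. Lemma 4 applies to $F_S$, and $\theta\ge E|F_S|^2\ge V(F_S)$ is bounded away from zero. Hence

$$\frac{2\log(2m/\theta)}{\tau^2}\to\kappa'=\frac{\kappa+\gamma}{1-3\gamma}.$$

By Helly's theorem we may assume that $R_{F_S}$ converges pointwise on $[0,1)$. The limit $R$ is convex, satisfies $0\le R(t)\le t$, and has integral $V_0$ by dominated convergence. Divide (7) by $\tau^2$. Fatou's lemma and (10) give $\Psi(2V_0)\le\kappa'$.

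Thus $\limsup V(F)\le q_{\kappa'}/2$. Substitute this in (11) and let $\gamma\to0$. $\square$

## 5. AN EXTREMAL POPULATION MODEL

The worst population has two parts. Most variables are copies of a smaller number of independent variables, and these fix the order of the sphericity. A vanishing fraction are driven by about $\log r$ common factors, and these narrowly determine the maximum. In the next theorem, $b$ and $m$ play the roles of $r$ and $\lambda$, and their range is the one permitted by (2).

**THEOREM 3.** *Let $b\to\infty$ and $m$ be integer sequences with $d/b\le m\le db^{-1/2}$ and $\log m/\log b\to\kappa\in(1,\infty]$. There are Gaussian vectors with unit variances for which $r\asymp b$, $\log\lambda\sim\log m$, and $M=\max_i|x_i|$ satisfies*

$$\frac{\mathrm{var}\,M}{(EM)^2}\,\log r\to\frac{q_\kappa}{4}.$$

*Proof.* Fix $q\in(0,q_\kappa)$ and $\gamma>0$ with $(1+\gamma)\Psi(q)<\kappa$. Put

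$$k=\lceil2(1+\gamma)q^{-1}\log b\rceil,\qquad m'=\lceil(1-q)^{-k/2}\rceil=b^{(1+\gamma)\Psi(q)+o(1)}.$$

Then $m'\le m$ for large $d$.

Let $\omega,e_1,\dots,e_{m'}$ be independent uniform unit vectors in $\mathbb R^k$. For fixed $y\in(0,1)$, the beta distribution of $\langle e_i,\omega\rangle^2$ gives

$$\mathrm{pr}(\langle e_i,\omega\rangle^2\ge y\mid\omega)=(1-y)^{k/2+o(k)}.$$

Hence $W(\omega)=\max_i|\langle e_i,\omega\rangle|$ tends to $q^{1/2}$ in probability. As $W\le1$, we can fix the vectors $e_i$ so that $E_\omega|W-q^{1/2}|\to0$.

Let $z\sim\mathcal N_k(0,I)$. Take the first $m$ variables to be of the form $\langle e_i,z\rangle$, using each $e_i$ at least once. Divide the other $d-m$ variables into $b$ groups whose sizes differ by at most one. All variables in a group equal a single standard normal variable, and these $b$ variables are independent of each other and of $z$.

The first block of $\Sigma$ has trace $m$ and rank at most $k$, and every other block has size at most $\lceil d/b\rceil\le m$. Thus

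$$m/k\le\lambda\le m,\qquad(d-m)^2/b\le\mathrm{tr}(\Sigma^2)\le3d^2/b.$$

This gives $\log\lambda\sim\log m$ and $r\asymp b$.

Write $M=\max(M_1,M_2)$, corresponding to the two parts. We have $M_1=|z|\,W(z/|z|)$, and the two factors are independent. Since $\mathrm{var}|z|\to1/2$,

$$(EM_1)^2\sim kq\sim2(1+\gamma)\log b,\qquad\mathrm{var}\,M_1\ge(EW)^2\,\mathrm{var}|z|\to q/2.$$

Also $(EM_2)^2\le2\log(2b)$. Therefore $M_2-M_1$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector, with mean tending to $-\infty$. Gaussian concentration gives $E(M-M_1)^2\to0$. Consequently

$$\liminf\frac{\mathrm{var}\,M}{(EM)^2}\log r\ge\frac q{4(1+\gamma)}.$$

Let $q\uparrow q_\kappa$ and $\gamma\downarrow0$ sufficiently slowly with $d$. Theorem 2(b) supplies the matching upper bound. $\square$

We can now state what sphericity alone, or the largest eigenvalue alone, guarantees.

**COROLLARY 1.** *Consider Gaussian data with unit variances.*

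*(a) Let $\epsilon=d^{-\beta+o(1)}$, where $0\le\beta<1$. If $\beta<1/3$, then $v(\Sigma)\asymp(\log d)^{-2}$. If $\beta>1/3$, the largest possible value of $\limsup v(\Sigma)\log d$ is*

$$\frac{q_\kappa}{4(1-\beta)}>0,\qquad\kappa=\frac{1+\beta}{2(1-\beta)}.$$

*(b) Let $\lambda=d^{\alpha+o(1)}$, where $0\le\alpha<1$. If $\alpha<1/2$, then $v(\Sigma)\asymp(\log d)^{-2}$. If $\alpha>1/2$, the largest possible value of $\limsup v(\Sigma)\log d$ is*

$$\frac{q_\kappa}{4(1-\alpha)}>0,\qquad\kappa=\frac{\alpha}{1-\alpha}.$$

*Proof.* By (2), $r=d^{1-\beta+o(1)}$ and $\lambda\le d^{(1+\beta)/2+o(1)}$ in (a), while $r\ge d^{1-\alpha+o(1)}$ in (b). In each case, every limit point of $\log\lambda/\log r$ is at most the stated $\kappa$. Apply Theorem 2 along subsequences. For attainment, use Theorem 3 with $b=\lceil d^{1-\beta}\rceil$ and $m=\lfloor db^{-1/2}\rfloor$ in (a), and with $b=\lceil d^{1-\alpha}\rceil$ and $m=\lceil d^\alpha\rceil$ in (b). $\square$

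For example, if $\epsilon\asymp d^{-1/2}$, then $q_{3/2}\approx0.583$ and the worst value of $v(\Sigma)$ is asymptotically about $0.29/\log d$. The squared Euclidean length of an edge has squared coefficient of variation $2/r\asymp d^{-1/2}$ for the same data.

## 6. DISCUSSION

### 6.1. *The mean and variance of a Gaussian maximum*

Apply the last assertion of Lemma 4 to the gradient of $M=\max_i|x_i|$, with $\theta=1$ and $\tau=EM$. Together with (6) and (10), it shows that every centred Gaussian vector with unit variances satisfies

$$(EM)^2\,\Psi(2\,\mathrm{var}\,M)\le2\log(2d).$$

Since $\Psi\ge1$, this strengthens the classical bound $(EM)^2\le2\log(2d)$. It is also a quantitative form, for absolute values, of Chatterjee's (2014) theorem that a nearly maximal mean forces a small variance. The function $\Psi$ cannot be improved: for each $q\in(0,1)$, the $m'$ variables $\langle e_i,z\rangle$ of §5 give asymptotic equality with $2\,\mathrm{var}\,M\to q$.

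### 6.2. *The assumptions and the boundary case*

Neither standardization nor Gaussianity can simply be dropped from Theorem 1. The spiked matrix $\Sigma=\mathrm{diag}(d^\alpha,1,\dots,1)$, $0<\alpha<1$, satisfies the condition of Ahn et al. (2007), but its maximum-norm distances are determined by the first variable and remain random. Likewise, one standard normal variable together with $d-1$ independent random signs has $\Sigma=I$ and bounded fourth moments. Its maximum-norm distances equal $\max(2,|X_{j1}-X_{l1}|)$ with probability tending to one, where $X_{j1}$ is the normal coordinate of $X_j$.

At the transition $\kappa=1$, our results give $c(\log d)^{-2}\le v(\Sigma)=o\{(\log d)^{-1}\}$. We have not determined the exact worst-case order there.
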